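# Selecting the same wavelet coefficients twice: minimax limits of curve-by-curve dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how stable a selection of wavelet coefficients can be when it is made separately on each curve of a functional image. Antoniadis, Bigot and von Sachs (2006) asked whether the number of coefficients that one curve misses from the union of all selections can be bounded independently of the sample sizes. We consider $N$ copies of one curve, each observed at $n$ points in Gaussian white noise, with $N\ge2$ at most polynomial in $n$. The curve lies in a known Besov ball $B^s_{p,q}$ with $p<2$ and $s>\gamma=1/p-1/2$. A selection is judged by the worst-case squared error that it gives on a new copy.

For every deterministic rule, a bounded discrepancy limits the rate to that of linear estimators, which corresponds to smoothness $s-\gamma$. If the curves share a random seed, the best effective smoothness is $s-2\gamma/3$ when the discrepancy is bounded in mean, and $s-\gamma/2$ when it is bounded with probability $7/8$. No term-by-term rule attains the last value. We attain it with a computationally expensive rule which, with high probability, gives all curves exactly the same set. We also obtain the trade-off between risk and a growing discrepancy, up to constants for deterministic rules and up to a factor $\log^2N$ for seeded ones.

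KEYWORDS: Besov ball; Dimension reduction; Minimax lower bound; Replicability; Wavelet thresholding.

## 1. INTRODUCTION

A functional image carries a whole curve at each pixel, such as an fMRI time course or an MR spectrum. The dimension of these curves must be reduced before they can be clustered. Antoniadis, Bigot and von Sachs (2006), hereafter ABS, threshold the wavelet coefficients of each of the $N$ curves separately. This gives sets of positions $m_1,\dots,m_N$, and they continue with the union $\bar m$.

In their Section 3.1, ABS argue that curves of one class eventually select the same positions. They would like to bound $d_i=\#(\bar m\setminus m_i)$ by a constant depending only on the Besov ball and the number of classes. Such a bound would carry the near-minimax rate of thresholding over to the union. They leave the question open and turn to aggregation instead.

We show that for $p<2$, which includes the sparse case considered by ABS, no near-minimax rule has such a bound, even for two curves of one class. We then find the best rate that is compatible with the bound. Say that a rule has *effective smoothness* $\sigma$ if its worst-case risk is of order $n^{-2\sigma/(2\sigma+1)}$, up to logarithms. With $\gamma=1/p-1/2$, the answer for curves of one class is as follows.

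| Rules allowed | Requirement on $\max_i d_i$ | Best effective smoothness |
|---|---|---|
| deterministic | bounded in mean, or with probability $7/8$ | $s-\gamma$ |
| shared seed | bounded in mean | $s-2\gamma/3$ |
| shared seed, term by term | bounded with probability $7/8$ | $s-2\gamma/3$ |
| shared seed | bounded, or zero, with probability $7/8$ | $s-\gamma/2$ |
| any | none | $s$ |

The values $s-\gamma$ and $s$ are the linear and nonlinear minimax rates of Donoho and Johnstone (1998). A stable rule therefore retains none, one third or one half of the advantage of nonlinear over linear methods.

The instability of subset selection is well known (Breiman 1996; Xu *et al.* 2012). Work on aggregating thresholded estimators, such as Chesneau and Lecué (2006), controls the risk rather than the selected set. Closer to us is the theory of replicable algorithms begun by Impagliazzo *et al.* (2022), in which runs on independent data share their random seed. The closest results are those of Hopkins *et al.* (2024). They determine the cost of replicable mean estimation and of simultaneous coin tests through isoperimetry, and they also consider approximate replicability. In our problem no coordinate has to be decided correctly: a rule may keep useless coefficients or drop useful ones, and it pays only through the risk. To our knowledge, the three constrained rates in the table and the trade-offs of Section 3 are new.

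Several of our tools come from this literature.

- Random thresholds are the basic device of Impagliazzo *et al.* (2022).
- Our joint rule combines the exponential mechanism (McSherry and Talwar 2007) with correlated sampling, as Bun *et al.* (2023) do. For the coupling by exponential variables, see Angel and Spinka (2019).
- The square-root gain from rounding many coordinates jointly is the phenomenon found by Kindler *et al.* (2008).
- Topological obstructions to replicability without a seed appear in Chase *et al.* (2023) and Dixon *et al.* (2023).
- Our integration by parts is related to the score attack of Cai *et al.* (2023).

Section 2 describes the model and three selection rules. Section 3 states the lower bounds and shows that these rules attain them. Section 4 works out two examples, and Section 5 lists what remains open. The Appendix contains the proofs.

## 2. FRAMEWORK AND SELECTION RULES

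### 2.1 Formal model description

Let $n=2^J$. A position is a pair $\nu=(j,k)$ with $0\le j<J$ and $0\le k<2^j$. The scaling coefficient is always kept and is ignored below. The empirical wavelet coefficients of $N$ curves of one class are

$$w^i_\nu=\theta_\nu+n^{-1/2}\xi^i_\nu,\qquad i=1,\dots,N, \tag{1}$$

where the $\xi^i_\nu$ are independent $\mathcal N(0,1)$ variables. This is the white noise case of model (2) in ABS. Writing $\theta_j=(\theta_{jk})_k$, we assume that $\theta$ belongs to the Besov ball

$$\Theta=\Big\{\theta:\ \big\|\big(2^{j(s-\gamma)}\|\theta_j\|_p\big)_j\big\|_q\le1\Big\},\qquad 0<p<2,\quad 0<q\le\infty,\quad s>\gamma=\tfrac1p-\tfrac12 .$$

A *selection rule* is a measurable map from a curve $w$ and a seed $\omega$ to a set of positions $m(w,\omega)$. The seed is independent of the noise and is the same for all curves. The rule is *deterministic* if it ignores the seed. It is *termwise* if the decision at $\nu$ depends only on $(w_\nu,\omega)$. We put

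$$m_i=m(w^i,\omega),\qquad \bar m=\bigcup_i m_i,\qquad d^*=\max_i\#(\bar m\setminus m_i).$$

The selected positions are meant to represent other curves of the class. We therefore use the risk

$$R(m)=\sup_{\theta\in\Theta}\ \mathbb E_\theta\Big[\frac{\#m_1}{n}+\sum_{\nu\notin m_1}\theta_\nu^2\Big]. \tag{2}$$

This is the mean squared error obtained by keeping the coefficients of a new curve at the positions $m_1$. Its second term is also a lower bound on the error of every estimator supported on $m_1$.

### 2.2 Stability requirements and a scale of rates

For a tolerance $d\ge1$ we consider two versions of the property sought by ABS:

$$(\mathrm E_d):\ \sup_{\theta\in\Theta}\mathbb E_\theta\,d^*\le d,\qquad\qquad(\mathrm P_d):\ \sup_{\theta\in\Theta}\mathbb P_\theta(d^*>d)\le\tfrac18 .$$

For $0\le\tau\le1$ let

$$s_\tau=s-(1-\tau)\gamma,\qquad r_\tau(d)=n^{-2s_\tau/(2s_\tau+1)}\;d^{-2(s-s_\tau)/(2s_\tau+1)} . \tag{3}$$

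Let $K_*=n^{1/(2s+1)}$, the usual minimax dimension. Then $r_0(1)$ is the linear minimax rate, and $r_\tau(K_*)=n^{-2s/(2s+1)}$ for every $\tau$.

### 2.3 Three procedures

Given $\tau$, $d$ and a tuning factor $b\ge1$, set

$$K=n\,r_\tau(d),\qquad \kappa=d^{1-\tau}K^\tau,\qquad A=b\sqrt{K/\kappa},\qquad y=\sqrt n\,w. \tag{4}$$

Each rule keeps all positions with $2^j<K$. The other positions are called *fine* and are treated as follows.

**Rule A** ($\tau=0$). Keep $\nu$ if $|y_\nu|>A$.

**Rule B** ($\tau=1/3$). The seed is one uniform variable $U$ on $[0,1]$. Keep $\nu$ if $|y_\nu|>A(1+U)$.

**Rule C** ($\tau=1/2$, $d=1$). Let $\beta=16s+12$ and $x(v)=\sqrt{v^2+A}/A$. Define a probability on the sets $S$ of fine positions by

$$Q_y(S)\ \propto\ \prod_{\nu\in S}x(y_\nu)^\beta .$$

The seed is a family $(E_S)$ of independent standard exponential variables, one for each set. Keep the set that minimises $E_S/Q_y(S)$.

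All three rules use the values of $s$ and $p$. Rules A and B run in linear time, whereas Rule C, as written, searches over all subsets.

## 3. STATISTICAL LIMITS OF STABLE SELECTION

Throughout, $a>0$ is fixed and

$$2\le N\le n^a,\qquad 1\le d\le K_*/\log^2n .$$

The positive constants $c$ and $C$ depend only on $(s,p,a)$, and $n$ is large in terms of these parameters. The lower bounds hold more generally for all $N\ge2$ and $1\le d\le K_*$.

### 3.1 Deterministic rules

**Proposition 3.1.** *Every deterministic rule that satisfies $(\mathrm E_d)$ or $(\mathrm P_d)$ has $R(m)\ge c\,r_0(d)$. With a suitable constant $b$, Rule A satisfies both conditions and has $R(m)\le C\,r_0(d)$.*

For bounded $d$, no deterministic rule improves in order on keeping the coarse levels without looking at the data. This covers data-driven thresholds, block thresholding and penalised model selection. The proof uses Brouwer's theorem to construct a curve whose energy lies on positions that the rule either misses or hesitates about.

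### 3.2 A shared random threshold

A seed defeats this construction, because the curve cannot depend on the seed.

**Proposition 3.2.** *Suppose that a rule satisfies $(\mathrm E_d)$, or that it is termwise and satisfies $(\mathrm P_d)$. Then $R(m)\ge c\,r_{1/3}(d)$. With $b$ a suitable multiple of $\sqrt{\log N}$, Rule B satisfies both conditions and has $R(m)\le C\,r_{1/3}(d)\log N$.*

### 3.3 Joint selection

A rule that decides on all positions together can concentrate its disagreements on a rare event.

**Proposition 3.3.** *Every rule that satisfies $(\mathrm P_d)$ has*

$$R(m)\ge c\,\min\{r_{1/3}(d),\ r_{1/2}(1)\}. \tag{5}$$

*Conversely, let $\log^{-2}n\le\alpha\le1/8$. With $b$ a suitable multiple of $\alpha^{-1}\log N$, Rule C satisfies*

$$\inf_{\theta\in\Theta}\mathbb P_\theta(m_1=\dots=m_N)\ge1-\alpha,\qquad R(m)\le C\Big(\frac{\log N}{\alpha}\Big)^2r_{1/2}(1).$$

The better of Rules B and C thus attains (5) within a factor $\log^2N$. For bounded $N$, the bounds in all three propositions match up to constants. Two consequences follow from (3).

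First, the minimum in (5) equals $r_{1/2}(1)$ as long as $d\le\{n\,r_{1/2}(1)\}^{1/4}$. Up to a factor $\log^2N$, tolerating this many discrepancies is no cheaper than asking for identical sets.

Second, fix $\eta>0$ and suppose that $d\le K_*n^{-\eta}$. Then every rule that satisfies $(\mathrm E_d)$ or $(\mathrm P_d)$, seeded or not, misses the minimax rate by a power of $n$. This is the negative answer to the question of ABS.

### 3.4 Several classes

The lower bounds apply to any image with two pixels of the same class, since additional curves can only increase $d^*$. If the discrepancy must also be small between different classes, a seed no longer helps.

**Proposition 3.4.** *Let $N=2$ and allow the two curves to have different means in $\Theta$. If a rule, seeded or not, satisfies $(\mathrm E_d)$ or $(\mathrm P_d)$ with the supremum taken over all pairs of means, then $R(m)\ge c\,r_0(d)$. For $N\le n^a$ curves from $L$ classes, Rule A has $d^*\le Ld$ with probability at least $1-n^{-2}$.*

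Suppose that $L=O(\log n)$, as in ABS. Rule C with $\alpha=\log^{-2}n$ then gives one set per class with probability tending to one.

Rule A with $d=K_*/\log^2n$ gives a union whose risk is within a power of $\log n$ of the minimax rate. The near-minimax union that ABS aim for is therefore attainable, although not through bounded $d_i$.

Our upper bounds use only that each $\xi^i_\nu$ is centred Gaussian with variance at most one and is independent of the seed. They remain valid for scale-dependent variances and for correlated noise with this property.

## 4. EXAMPLES

### 4.1 The universal threshold

Apply the threshold $\sqrt{2\log n/n}$ to $N\le n$ copies of the zero curve. Each position survives with probability $\varrho\sim1/(n\sqrt{\pi\log n})$. Hence

$$\mathbb E\,d_1=(n-1)(1-\varrho)\{1-(1-\varrho)^{N-1}\}\sim\frac{N-1}{\sqrt{\pi\log n}} .$$

The rough bound of order $N$ suggested by ABS is thus almost reached by pure noise. A larger threshold repairs this example, but Proposition 3.1 shows that no deterministic repair works uniformly over the ball at a near-minimax rate.

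### 4.2 The case $s=p=1$

These balls describe curves with the regularity of bounded variation. For bounded $N$ and $1\le d\le n^{1/3}/\log^2n$, the optimal risks have the following orders.

| Rules and requirement | Tolerance $d$ | Bounded $d$ |
|---|---|---|
| deterministic, $(\mathrm E_d)$ or $(\mathrm P_d)$ | $n^{-1/2}d^{-1/2}$ | $n^{-1/2}$ |
| seeded, $(\mathrm E_d)$ | $n^{-4/7}d^{-2/7}$ | $n^{-4/7}$ |
| seeded, $(\mathrm P_d)$ | $\min\{n^{-3/5},\,n^{-4/7}d^{-2/7}\}$ | $n^{-3/5}$ |

The unconstrained minimax rate is $n^{-2/3}$. In the last row, the order of the risk does not improve until $d$ exceeds $n^{1/10}$.

## 5. CONCLUSION

On Besov balls with $p<2$, curve-by-curve selection cannot be both near-minimax and stable. A common random threshold recovers one third of the smoothness lost by stable deterministic rules. Joint selection recovers one half, and no rule recovers more.

We have not determined the exact dependence on $\log N$ for seeded rules, nor the cost of adapting to unknown $(s,p)$. We do not know whether the rate of Rule C can be attained in polynomial time. Finally, our criterion measures how well the selected positions represent the curves, and we make no claim about the misclassification rate of a subsequent clustering.

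## APPENDIX

Put $s'=s-\gamma$, $\mu=\sqrt n\,\theta$, $y^i=\mu+\xi^i$ and $\mathcal K=nR(m)$. For every admissible $\mu$,

$$\mathbb E\,\#m_1+\mathbb E\sum_{\nu\notin m_1}\mu_\nu^2\le\mathcal K .$$

The quantities in (4) satisfy $K^{2s'+1}\kappa^{2\gamma}=n$, or equivalently

$$\sqrt n\,K^{-s'}=\kappa^{1/p}\sqrt{K/\kappa}. \tag{6}$$

For $1\le d\le K_*$ we have $K_*\le K\le n^{1/(2s'+1)}$ and $d\le\kappa\le K$. In particular, levels with a constant multiple of $K$ positions exist for large $n$. A vector $\mu$ supported on one level with $D$ positions is admissible if and only if $\|\mu\|_p\le\sqrt n\,D^{-s'}$.

Since $\#(m_2\setminus m_1)\le d^*$, either of $(\mathrm E_d)$ and $(\mathrm P_d)$ implies, for every fixed set $V$ of positions,

$$\mathbb E\,\#\{V\cap(m_2\setminus m_1)\}\le d+\#V/8 . \tag{7}$$

### Proof of the lower bound in Proposition 3.1

Let $K=nr_0(d)$. We may assume $\mathcal K\le K$. Take a level with $D\in[20K,40K)$ positions, numbered $1,\dots,D$, and let

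$$\mathcal X=\Big\{x\in[0,1]^D:\ \sum_kx_k\le18d\Big\},\qquad H=\sqrt n\,D^{-s'}(18d)^{-1/p}.$$

For $x\in\mathcal X$, let $\mu(x)$ have entries $Hx_k^{1/p}$ on this level and zero elsewhere. This vector is admissible. The probability $\pi_k(x)=\mathbb P_{\mu(x)}(k\in m_1)$ is continuous in $x$, because Gaussian shifts are continuous in total variation.

Let $\psi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,1/2]$ and equal to $0$ on $[3/4,1]$. With $u_k=\psi(\pi_k(x))$, define

$$F_k(x)=\min\Big(18d,\sum_{l\le k}u_l\Big)-\min\Big(18d,\sum_{l<k}u_l\Big).$$

The map $F$ is continuous from the compact convex set $\mathcal X$ into itself. By Brouwer's theorem it has a fixed point $x$, which we now consider.

Since $\sum_k\pi_k\le K$, at most $2K$ indices have $\pi_k>1/2$. Hence $\sum_ku_k\ge D-2K\ge18d$, and so $\sum_kx_k=18d$. Moreover, $x_k\in\{0,u_k\}$ for all but at most one index.

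Let $V=\{k:1/2<\pi_k<3/4\}$. The rule is deterministic, so $m_1$ and $m_2$ are independent. The left side of (7) is therefore at least $3\#V/16$, which gives $\#V\le16d$.

The set $V$ and the exceptional index together contribute at most $17d$ to $\sum_kx_k$. Every other index with $x_k>0$ has $\pi_k\le1/2$ and $x_k=1$. There are thus at least $d$ such indices, and (6) with $\kappa=d$ yields

$$\mathcal K\ge\tfrac12dH^2\ge c\,nK^{-2s'}d^{-2\gamma}=cK.\qquad\square$$

### Proof of the lower bounds in Propositions 3.2 and 3.3

We treat three cases together:

- (i) the rule satisfies $(\mathrm E_d)$;
- (ii) the rule is termwise and satisfies $(\mathrm P_d)$;
- (iii) the rule satisfies $(\mathrm P_d)$.

In cases (i) and (ii), let $K=nr_{1/3}(d)$ and $\chi=0$. In case (iii), let $K=n\min\{r_{1/3}(d),r_{1/2}(1)\}$ and $\chi=1$. Define $\kappa$ by (6).

We have $\kappa\le K$ because $K\ge K_*$. Since $\kappa$ decreases as $K$ increases in (6), we also have $\kappa\ge d^{2/3}K^{1/3}$, and $\kappa\ge K^{1/2}$ in case (iii). With $H_0=\sqrt{K/\kappa}$, these bounds read

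$$H_0d\le\kappa,\qquad \chi H_0\le\sqrt\kappa . \tag{8}$$

*Step 1: a prior.* Take a level with $D\in[2K,4K)$ positions. Choose in it $T=\lceil\kappa\rceil\le2\kappa$ disjoint blocks $I_1,\dots,I_T$, each of size $B=\lfloor D/T\rfloor\ge D/(2T)$.

For each $l$, independently, draw $\nu_l$ uniformly in $I_l$, a Bernoulli$(1/2)$ variable $\epsilon_l$, and $u_l$ uniformly in $[0,1]$. Set $\mu_{\nu_l}=H\epsilon_lu_l$, where $H=c_0H_0$, and set all other entries to zero. By (6), $\mu$ is always admissible if $c_0\le2^{-1/p}4^{-s'}$. From now on, expectations include this prior.

Apply the rule, with one seed, to three curves that are independent given $\mu$. This is legitimate even if $N=2$, because each pair has the law of $(m_1,m_2)$ and $\#(m_1\triangle m_2)\le2d^*$. Let $M$ be the set of positions that belong to at least two of $m_1,m_2,m_3$. Put

$$X=\#\{l:\nu_l\in m_2\triangle m_3\}.$$

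*Step 2: a good event.* We choose an event $G$, determined by $(\omega,m_1,m_2,m_3)$ and symmetric in the three curves.

In case (i), $G$ is the sure event. Here $\mathbb EX\le2d$.

In case (ii), $G=\{\mathbb E(X\mid\omega)\le8d\}$, which depends only on the seed. Given $\omega$, the variable $X$ is a sum of independent indicators. If its conditional mean $e$ exceeds $8d$, Chebyshev's inequality gives

$$\mathbb P(X\le2d\mid\omega)\le e/(3e/4)^2\le2/9.$$

As $\mathbb P(X>2d)\le1/8$, it follows that $\mathbb P(G^c)\le9/56$.

In case (iii), $G$ is the event that all three symmetric differences have size at most $2d$. It is contained in $\{X\le2d\}$.

In every case, $G$ has probability at least $5/8$ given the prior variables. The noise $\xi^1$ is independent of the prior variables and of $(\omega,m_2,m_3)$, and $\mathbb E|\xi^1_\nu|\le1$. Therefore, in every case,

$$\mathbb E\Big[\mathbf 1_G\sum_{l:\ \nu_l\in m_2\triangle m_3}|\xi^1_{\nu_l}|\Big]\le8d . \tag{9}$$

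*Step 3: integration by parts.* Fix $l$ and all prior variables except $(\epsilon_l,u_l)$. Let $h(v)$ be the probability of $\{\nu_l\in M\}\cap G$ when $\mu_{\nu_l}=Hv$. Differentiating the Gaussian density gives

$$h'(v)=H\,\mathbb E_v\big[(\xi^1_{\nu_l}+\xi^2_{\nu_l}+\xi^3_{\nu_l})\,\mathbf 1\{\nu_l\in M\}\,\mathbf 1_G\big].$$

We insert this in the identity $\int_0^1h-h(0)=\int_0^1(1-v)h'(v)\,dv$, average over the prior and sum over $l$. The result is

$$\sum_l\mathbb P(\epsilon_l=1,\nu_l\in M,G)-\sum_l\mathbb P(\epsilon_l=0,\nu_l\in M,G)=H\sum_{i=1}^3\mathbb E\big[\mathbf 1_G\langle\xi^i,z(M)\rangle\big]. \tag{10}$$

Here $z(S)$ is the vector with entry $\epsilon_l(1-u_l)\mathbf 1\{\nu_l\in S\}$ at $\nu_l$, for each $l$, and zero elsewhere.

*Step 4: the left side of (10).* We have $\mathbf 1\{\nu\notin M\}\le\frac12\sum_i\mathbf 1\{\nu\notin m_i\}$. Restricting to $u_l>1/2$, we see that the first sum is at least

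$$\frac{5T}{32}-\frac32\sum_l\mathbb P(\mu_{\nu_l}>H/2,\ \nu_l\notin m_1)\ \ge\ \frac{5T}{32}-\frac{6\mathcal K}{H^2}.$$

Given $\epsilon_l=0$, the position $\nu_l$ is uniform in $I_l$ and independent of $M$. Since $\#M\le\frac12\sum_i\#m_i$, the second sum is at most

$$\frac{\mathbb E\,\#M}{B}\le\frac{3T\mathcal K}{D}.$$

*Step 5: the right side of (10).* Write $z(M)=z(m_2)+\{z(M)-z(m_2)\}$. The vector $z(m_2)$ is independent of $\xi^1$ and has Euclidean norm at most $\sqrt T$. Hence $\mathbb E[\mathbf 1_G\langle\xi^1,z(m_2)\rangle]\le\sqrt T$. This expectation is zero in cases (i) and (ii), where $G$ depends only on the seed.

The majority $M$ agrees with $m_2$ wherever $m_2$ and $m_3$ agree. So $z(M)-z(m_2)$ is supported on the positions summed in (9), and its entries have modulus at most one. By (9), symmetry and (8), the right side of (10) is at most

$$3H(\chi\sqrt T+8d)\le27c_0T .$$

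Choose $c_0$ so that also $27c_0\le1/32$. Combining Steps 4 and 5 gives

$$\mathcal K\Big(\frac{6}{TH^2}+\frac3D\Big)\ge\frac18 .$$

Since $TH^2\ge c_0^2K$ and $D\ge2K$, we conclude that $\mathcal K\ge cK$. $\square$

### Proof of the upper bounds in Propositions 3.1 and 3.2

We start with facts common to the three rules. There are fewer than $2K$ coarse positions. Summing the Besov constraint over the fine levels and using (6), we obtain, with $C_0=(1-2^{-ps'})^{-1}$,

$$\sum_{\nu\text{ fine}}|\mu_\nu|^p\le C_0\,\kappa\,(A/b)^p .$$

It follows that

$$\#\{\nu\text{ fine}:|\mu_\nu|\ge A/2\}\le4C_0\kappa b^{-p},\qquad A^{2-p}\sum_{\nu\text{ fine}}|\mu_\nu|^p\le C_0Kb^{2-p}. \tag{11}$$

Let $t=\sqrt{2\log(Nn^3)}$ and $\Omega=\{\max_{i,\nu}|\xi^i_\nu|\le t\}$. Then $\mathbb P(\Omega^c)\le n^{-2}$. Since $\|\mu\|_2^2\le Cn$ and there are fewer than $n$ positions, $\Omega^c$ contributes $O(1/n)$ to $\mathcal K$ and at most $1/n$ to $\mathbb Ed^*$.

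For Rules A and B we have $A\ge(K/d)^{1/3}\ge\log^{2/3}n\ge2t$ for large $n$. On $\Omega$, a fine position that is kept has $|\mu_\nu|\ge A/2$, and one that is dropped has $|\mu_\nu|\le3A$. By (11), $\mathcal K\le CKb^{2-p}$.

For Rule A, $\kappa=d$. Choose the constant $b$ so that $4C_0b^{-p}\le1/16$. Then $d^*\le d/16$ on $\Omega$, and hence $\mathbb Ed^*\le d/8$.

For Rule B, the curves disagree at $\nu$ only if $A(1+U)$ falls between the smallest and the largest of the $|y^i_\nu|$. This has probability at most

$$2\,\mathbb E\max_i|\xi^i_\nu|/A\le C\sqrt{\log N}/A.$$

On $\Omega$, only the positions counted in (11) can be disputed. Since $\kappa/A=d/b$, we get

$$\mathbb Ed^*\le Cd\sqrt{\log N}/b+1/n .$$

This is at most $d/8$ if $b$ is a large multiple of $\sqrt{\log N}$.

For both rules, $\mathbb Ed^*\le d/8$ implies $(\mathrm E_d)$ and, by Markov's inequality, $(\mathrm P_d)$. $\square$

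### Proof of the upper bound in Proposition 3.3

Here $\kappa=\sqrt K$ and $A=b\sqrt\kappa\ge n^{1/(8s+4)}$, while $b=O(\log^3n)$. All sums below are over fine positions.

Given $y$, the selected set has law $Q_y$. Thus positions are kept independently, with odds $x(y_\nu)^\beta$. Put

$$x_\nu=x(\mu_\nu),\qquad q_\nu=\frac{x_\nu^\beta}{1+x_\nu^\beta},\qquad \delta_{i\nu}=\beta\log\frac{x(y^i_\nu)}{x_\nu}.$$

The function $v\mapsto\sqrt{v^2+A}$ is 1-Lipschitz and at least $\sqrt A$, and $t\le\sqrt A/2$ for large $n$. Hence, on $\Omega$ and for large $n$,

$$|\delta_{i\nu}|\le\frac{2\beta|\xi^i_\nu|}{Ax_\nu}\le\frac{2\beta t}{\sqrt A}\le\frac1b . \tag{12}$$

We also need the bound

$$\sum_\nu\min(x_\nu^{\beta-2},1)\le C\kappa . \tag{13}$$

If $|\mu_\nu|\ge\sqrt A$, the summand is at most $x_\nu^p\le2(|\mu_\nu|/A)^p$, and these terms add up to at most $2C_0\kappa$. Otherwise the summand is at most $(2/A)^{8s+5}\le1/n$. This proves (13).

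*Risk.* On $\Omega$, by (12), position $\nu$ is kept with conditional probability at most $3\min(x_\nu^{\beta-2},1)$. It is dropped with conditional probability at most $3\min\{1,(A/|\mu_\nu|)^\beta\}$, and this bound multiplied by $\mu_\nu^2$ is at most $3A^{2-p}|\mu_\nu|^p$. By (11) and (13), $\mathcal K\le CKb^{2-p}$.

*Agreement.* Condition on noise values in $\Omega$. Write $Q_0=Q_\mu$, $Q_i=Q_{y^i}$ and $\delta_{0\nu}=0$. A set $S$ is the minimiser for all of $Q_0,\dots,Q_N$ when

$$E_{S'}>E_S\max_{0\le i\le N}\frac{Q_i(S')}{Q_i(S)}\qquad\text{for every }S'\ne S .$$

Integrating over the exponential variables, this event has probability

$$\Big\{\sum_{S'}\max_i\frac{Q_i(S')}{Q_i(S)}\Big\}^{-1}=\frac{Q_0(S)}{\sum_{S'}Q_0(S')\max_ie^{Z_i}},$$

where $Z_i=\sum_\nu\delta_{i\nu}\{\mathbf 1_{S'}(\nu)-\mathbf 1_S(\nu)\}$. Let $\mathbb E_0$ denote expectation over independent $S,S'$ with law $Q_0$. Summing over $S$ and applying Jensen's inequality twice, we obtain

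$$\mathbb P(m_1=\dots=m_N\mid\xi)\ \ge\ \frac1{\mathbb E_0\max_ie^{Z_i}}\ \ge\ \Big(\sum_{i=0}^N\mathbb E_0e^{bZ_i}\Big)^{-1/b}.$$

Set $W_i=\sum_\nu q_\nu(1-q_\nu)\delta_{i\nu}^2$. By (12) and the inequality $\cosh v-1\le v^2$ for $|v|\le1$,

$$\mathbb E_0e^{bZ_i}=\prod_\nu\big\{1+2q_\nu(1-q_\nu)(\cosh b\delta_{i\nu}-1)\big\}\le e^{2b^2W_i}.$$

The conditional probability of a disagreement is therefore at most

$$\frac{\log(N+1)}b+2b\max_iW_i .$$

Finally, $q_\nu(1-q_\nu)/x_\nu^2\le\min(x_\nu^{\beta-2},1)$ and $\mathbb E\max_i(\xi^i_\nu)^2\le C\log N$. Together with (12) and (13), this gives

$$\mathbb E\big[\mathbf 1_\Omega\max_iW_i\big]\le\frac{C\kappa\log N}{A^2}=\frac{C\log N}{b^2}.$$

A disagreement thus has probability at most $Cb^{-1}\log N+n^{-2}$. This is at most $\alpha$ when $b$ is a large multiple of $\alpha^{-1}\log N$. $\square$

### Proof of Proposition 3.4

Let $K=nr_0(d)$, assume $\mathcal K\le K$, and take a level with $D\in[20K,40K)$ positions. Give the first curve mean zero. At most $10K$ positions of the level belong to $m_1$ with probability above $1/10$. Choose a set $V$ of $\lceil4d\rceil$ other positions in the level.

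Give the second curve the entries $H=\sqrt n\,D^{-s'}(\#V)^{-1/p}$ on $V$ and zero elsewhere. Inequality (7) remains valid, so

$$\mathbb E\,\#(V\cap m_2)\le\#V/10+d+\#V/8\le\#V/2 .$$

By (6), $\mathcal K\ge H^2\#V/2\ge cK$.

For the last assertion, recall that on $\Omega$ Rule A keeps a fine position only if it is counted in (11) for the class of that curve. There are at most $d/16$ such positions per class. $\square$

## REFERENCES

Angel, O. & Spinka, Y. (2019), Pairwise optimal coupling of multiple random variables, arXiv:1903.00632.

Antoniadis, A., Bigot, J. & von Sachs, R. (2006), A multiscale approach for statistical characterization of functional images, Discussion Paper 0623, Institut de statistique, Université catholique de Louvain.

Breiman, L. (1996), Heuristics of instability and stabilization in model selection, *Annals of Statistics*, **24**, 2350–2383.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S. & Sorrell, J. (2023), Stability is stable: connections between replicability, privacy, and adaptive generalization, in *Proceedings of STOC 2023*.

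Cai, T. T., Wang, Y. & Zhang, L. (2023), Score attack: a lower bound technique for optimal differentially private learning, arXiv:2303.07152.

Chase, Z., Moran, S. & Yehudayoff, A. (2023), Stability and replicability in learning, in *Proceedings of FOCS 2023*.

Chesneau, C. & Lecué, G. (2006), Adapting to unknown smoothness by aggregation of thresholded wavelet estimators, arXiv:math/0612546.

Dixon, P., Pavan, A., Vander Woude, J. & Vinodchandran, N. V. (2023), List and certificate complexities in replicable learning, in *Advances in Neural Information Processing Systems*, **36**.

Donoho, D. L. & Johnstone, I. M. (1998), Minimax estimation via wavelet shrinkage, *Annals of Statistics*, **26**, 879–921.

Hopkins, M., Impagliazzo, R., Kane, D., Liu, S. & Ye, C. (2024), Replicability in high dimensional statistics, in *Proceedings of FOCS 2024*.

Impagliazzo, R., Lei, R., Pitassi, T. & Sorrell, J. (2022), Reproducibility in learning, in *Proceedings of STOC 2022*.

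Kindler, G., O'Donnell, R., Rao, A. & Wigderson, A. (2008), Spherical cubes and rounding in high dimensions, in *Proceedings of FOCS 2008*.

McSherry, F. & Talwar, K. (2007), Mechanism design via differential privacy, in *Proceedings of FOCS 2007*.

Xu, H., Caramanis, C. & Mannor, S. (2012), Sparse algorithms are not stable: a no-free-lunch theorem, *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **34**, 187–193.
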